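# Estimation of Entropic Optimal Transport in High Dimension with Quasi-Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropic optimal transport (EOT) can be estimated at the parametric rate in every fixed dimension, and neural estimators have been proposed to carry this over to high-dimensional data. However, when the coordinates and the regularization are of order one, both the Sinkhorn plug-in and the neural semi-dual estimator need exponentially many samples in the dimension $d$, even for Gaussians. We show that this can be avoided for all strongly log-concave distributions. For any fixed regularization, their EOT cost, which is typically of order $d$, can be estimated to additive error $\eta$ from $(d/\eta)^{O(\log d)}$ samples. The same holds for the optimal plan and the entropic map. We prove a matching lower bound for the cost, and show that the unregularized cost requires $\exp(d^{\Omega(1)})$ samples on the same class. The main tool is a dimension-free backward stability inequality for the heat flow, which implies that smoothed EOT plans have quasi-polynomial metric entropy. The results concern sample complexity; our estimator is not computationally efficient.

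## 1. Introduction

Optimal transport (OT) compares two probability measures $\mu,\nu$ on $\mathbb R^d$ through the cheapest way of coupling them. Its entropic version with quadratic cost is

$$\mathsf{OT}^\varepsilon(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\int \tfrac12|x-y|^2\,d\pi+\varepsilon\,\mathsf{KL}(\pi\|\mu\otimes\nu),\tag{1}$$

where $\Pi(\mu,\nu)$ is the set of couplings and $\varepsilon=0$ gives classical OT. For $\varepsilon>0$, the empirical problem is solved by Sinkhorn's algorithm [Cut13], and its value converges at rate $n^{-1/2}$ in each dimension [GCB+19, MNW19]. For this reason, EOT is often said to escape the curse of dimensionality.

The constants in these bounds are exponential in $d$, or in the size of the cost divided by $\varepsilon$ [RS25], which is also of order $d$ for data with coordinates of order one. Wang and Goldfeld [WG24] proposed to scale EOT up by searching for the dual potential in a small class of neural networks. The hope is that the size of the class, rather than the dimension, then governs the error.

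Two obstacles remain. First, their approximation bounds are at least exponential in $d$. Second, a small class does not suffice: the empirical semi-dual objective has bias of order $d$ at the true potential until $n$ is exponentially large (Section 4). We ask whether both obstacles can be overcome on a natural nonparametric class, and how many samples are then needed.

### 1.1. Contributions

We fix $\varepsilon>0$ and consider strongly log-concave marginals. Their densities need not be smooth, and their supports may be bounded or unbounded. We show that the number of samples necessary and sufficient to estimate $\mathsf{OT}^\varepsilon(\mu,\nu)$ to additive error $\eta$ is

$$(d/\eta)^{\Theta(\log d)},\tag{2}$$

for large $d$ and $\exp(-d^{1/20})\le\eta\le1$. The upper bound holds for all $d\ge2$ and $\eta\le 1$, and it extends to the plan and the entropic map. At $\varepsilon=0$, error one already requires $\exp(d^{\Omega(1)})$ samples. Entropic regularization therefore gives a large statistical gain in high dimension, which the standard estimators do not realize.

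The upper bound treats the two obstacles in turn. We first construct a dictionary of potential pairs, indexed by quasi-polynomially many bits, that serves every pair of marginals in the class. The key fact is that Gaussian smoothing can be partially undone on this class, with a Hölder exponent that does not depend on $d$. We then select from the dictionary without evaluating the semi-dual. Each candidate moves both data sets to the midpoint of its Schrödinger bridge, and we test whether they arrive with the law that it predicts. These tests involve only averages of $[0,1]$-valued functions.

### 1.2. Related Literature

Estimation of EOT has mainly been studied with the dimension, an intrinsic dimension, or the range of the cost held fixed. Besides the works above, see [GH24, GNS26] and the minimax analysis in [Min26]. Neural estimators are analyzed in [WG24, WG26, DGS+26], and [PPY26] avoids the ambient dimension under a low-dimensional data model. We are not aware of an earlier subexponential bound for additive estimation of EOT over strongly log-concave measures. Exponential lower bounds are known for related information functionals without shape constraints [GGNP20, MS20]. Subexponential sample bounds are known for Lipschitz regression under certain log-concave laws [BK25] and for Gaussian mixtures [GKL24].

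Our proof adapts several known ideas.

- Lemma 3 uses the Dirichlet quotient method for backward uniqueness [AN67, BT73]. It is a nonlinear counterpart of a monotonicity theorem of Klartag and Putterman [KP23]. Their theorem controls $\chi^2$ divergences, which can be exponentially large here, so we work with relative Fisher information.
- Lemma 4 applies Gross's hypercontractivity argument [Gro75] to the Markov chain studied in [CCSW22].
- Iterated covering by a smoothing map is familiar from the theory of attractors [EMZ00].
- The selection rule uses Yatracos sets [Yat85], and the lower bound uses the random-sign method [IS03].
- Log-concavity of the conditionals of an EOT plan was exploited in [CP23].

## 2. Background and Preliminaries

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm, $\mathsf{TV}(P,Q)=\sup_E|P(E)-Q(E)|$, and

$$\mathsf I(Q\|P)=\int\Big|\nabla\log\frac{dQ}{dP}\Big|^2dQ.$$

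The density of $\mathcal N(0,tI)$ is $\gamma_t$, and we identify densities with measures. For a measure $\mu$ and a Markov kernel $K$, the joint law is $\mu\otimes K$ and its second marginal is $\mu K$.

Throughout, $d\ge2$ and $\beta=1/\varepsilon$. Positive constants $C,c$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $\varepsilon$.

### 2.2. Log-Concave Measures

A finite measure is *$\alpha$-strongly log-concave* if it has a density $e^{-U}$ with $U-\alpha|\cdot|^2/2$ convex. The value $U=+\infty$ is allowed. Let $\mathcal P_R$ be the set of $1$-strongly log-concave probability measures on $\mathbb R^d$ whose mean has norm at most $R$. Our marginals belong to

$$\mathcal P:=\mathcal P_{\sqrt d}.$$

Other values of $\alpha$ reduce to this one by rescaling space and $\varepsilon$.

A probability measure $P$ satisfies $\mathrm{LSI}(\sigma^2)$ if $\mathrm{Ent}_P(h^2)\le2\sigma^2\int|\nabla h|^2dP$ for all locally Lipschitz $h$. We use three standard facts; see [BGL14] for the first two and [AS94] for the third.

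- **(F1)** An $\alpha$-strongly log-concave probability measure satisfies $\mathrm{LSI}(1/\alpha)$. If $P$ satisfies $\mathrm{LSI}(\sigma^2)$, then $P*\gamma_t$ satisfies $\mathrm{LSI}(\sigma^2+t)$.
- **(F2)** Under $\mathrm{LSI}(\sigma^2)$, we have $\mathrm{Var}_P(h)\le\sigma^2\int|\nabla h|^2dP$ and
$$|\mathrm{mean}(Q)-\mathrm{mean}(P)|^2\le2\sigma^2\,\mathsf{KL}(Q\|P)\le\sigma^4\,\mathsf I(Q\|P).$$
- **(F3)** Under $\mathrm{LSI}(\sigma^2)$, we have $\|h-\int h\,dP\|_{L^q(P)}\le\sigma\sqrt q\,\|\nabla h\|_{L^q(P)}$ for $q\ge2$.

### 2.3. Entropic Optimal Transport

We recall the duality theory from [Nut22]. For $\mu,\nu\in\mathcal P$, problem (1) has a unique minimizer

$$\pi_\star(dx,dy)=e^{\beta\langle x,y\rangle}\rho_1(dx)\rho_2(dy),\qquad \rho_1=e^{-\beta u}\mu,\quad\rho_2=e^{-\beta v}\nu,$$

where $u,v$ solve the Schrödinger system

$$u(x)=\varepsilon\log\int e^{\beta\langle x,y\rangle}d\rho_2(y),\qquad v(y)=\varepsilon\log\int e^{\beta\langle x,y\rangle}d\rho_1(x).\tag{3}$$

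We use (3) to define $u,v$ on all of $\mathbb R^d$. They are convex, so $\rho_1,\rho_2$ are finite and $1$-strongly log-concave. Hence $u,v$ are finite and smooth.

The EOT potentials are $\varphi=|\cdot|^2/2-u$ and $\psi=|\cdot|^2/2-v$, and they satisfy $\mathsf{OT}^\varepsilon(\mu,\nu)=\int\varphi\,d\mu+\int\psi\,d\nu$. The *entropic map* is $\nabla u(x)=\mathbb E_{\pi_\star}[Y\mid X=x]$. For all integrable $f,g$, weak duality gives

$$\mathsf{OT}^\varepsilon(\mu,\nu)\ge\int f\,d\mu+\int g\,d\nu-\varepsilon\log\iint e^{\beta(f(x)+g(y)-|x-y|^2/2)}d\mu\,d\nu.\tag{4}$$

## 3. Estimation of EOT Cost and Plan

### 3.1. The Midpoint Estimator

Let $(X,Y)\sim P$ be a random vector in $\mathbb R^{2d}$, and let $W$ be an independent standard Gaussian in $\mathbb R^d$. Define

$$Z=X+Y+\sqrt\varepsilon\,W,$$

and call its density $m_P$ the *midpoint law* of $P$. For an optimal plan, $Z/2$ is the position of the Schrödinger bridge at time $1/2$ [Léo14].

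Call $P$ a *Gibbs coupling* if $P=e^{\beta\langle x,y\rangle}\rho_1(dx)\rho_2(dy)$ for finite $1$-strongly log-concave measures $\rho_1,\rho_2$. In that case, define $u,v$ by (3). Expanding $|z-x-y|^2$ shows that $(X,Y,Z)$ has law

$$\gamma_\varepsilon(z)\,dz\;\cdot\;e^{\beta\langle z,x\rangle-\beta|x|^2/2}\rho_1(dx)\;\cdot\;e^{\beta\langle z,y\rangle-\beta|y|^2/2}\rho_2(dy).\tag{5}$$

Let $e^{A(z)}$ and $e^{B(z)}$ be the total masses of the second and third factors. The midpoint law and the conditional laws of $Z$ given $X$ and given $Y$ are

$$m_P=\gamma_\varepsilon e^{A+B},\qquad F(z|x)=\gamma_\varepsilon(z-x)e^{B(z)-\beta u(x)},\qquad G(z|y)=\gamma_\varepsilon(z-y)e^{A(z)-\beta v(y)}.\tag{6}$$

The optimal plan of $(\mu,\nu)$ satisfies $\mu F=m_{\pi_\star}=\nu G$. Our estimator looks for a candidate that approximately satisfies these two equations.

To define the candidates, let $K_{b,\rho}(dy|x)\propto e^{b\langle x,y\rangle}\rho(dy)$, set $R=(1+2\beta)\sqrt d$, and consider

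$$\mathcal M:=\{\mu\otimes K_{b,\rho}:\ \mu,\rho\in\mathcal P_R,\ 0\le b\le\beta\},\qquad \mathsf d(P,P'):=\mathsf{TV}(P*\gamma_{\varepsilon/3},P'*\gamma_{\varepsilon/3}).$$

By Lemma 1 below, $\mathcal M$ contains the optimal plan of every pair in $\mathcal P^2$. The next result is proved in Appendix A.1.

**Proposition 1 (Metric entropy of smoothed plans).** *For every $\delta\in(0,1]$, the class $\mathcal M$ can be partitioned into $N$ sets of $\mathsf d$-diameter at most $\delta$, where*

$$\log N\le(d/\delta)^{C\log d}.$$

Fix such a partition, and choose a representative $P_j$ in each cell, with midpoint law $m_j$. Whenever a cell contains the optimal plan of a pair in $\mathcal P^2$, take $P_j$ to be such a plan. Let $\mathcal J$ index these cells. For $j\in\mathcal J$, write $\varphi_j,\psi_j,u_j,v_j,F_j,G_j$ for the associated potentials and kernels. Finally, let

$$\mathcal E=\big\{\{z:m_i(z)>m_j(z)\}:1\le i,j\le N\big\}.$$

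None of these objects depends on the data.

Given independent samples $X_1,\dots,X_{2n}\sim\mu$ and $Y_1,\dots,Y_{2n}\sim\nu$, define

$$\hat r_j=\max_{E\in\mathcal E}\ \max\left\{\Big|\frac1n\sum_{i=1}^nF_j(E|X_i)-m_j(E)\Big|,\ \Big|\frac1n\sum_{i=1}^nG_j(E|Y_i)-m_j(E)\Big|\right\}.$$

Let $\hat\jmath$ minimize $\hat r_j$ over $\mathcal J$. The cost estimator is

$$\widehat{\mathsf{OT}}{}^\varepsilon:=\frac1n\sum_{i=n+1}^{2n}\big(\varphi_{\hat\jmath}(X_i)+\psi_{\hat\jmath}(Y_i)\big).\tag{7}$$

The map estimator is $\nabla u_{\hat\jmath}$. As in [WG24], with the two marginals interchanged, the selected potential also induces a plan:

$$\pi_{\hat\jmath}(dx,dy):=\frac{e^{\beta(\psi_{\hat\jmath}(y)-|x-y|^2/2)}}{\int e^{\beta(\psi_{\hat\jmath}(y')-|x-y'|^2/2)}d\nu(y')}\,\mu(dx)\nu(dy).\tag{8}$$

### 3.2. Performance Guarantees

We begin with the cost.

**Theorem 1 (EOT cost estimation).** *For every $\varepsilon>0$ there are constants $C_1,C_2$ such that the following holds for all $d\ge2$ and $\eta\in(0,1]$. If $\delta=(\eta/d)^{C_1}$ and $n\ge(d/\eta)^{C_2\log d}$, then*

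$$\sup_{(\mu,\nu)\in\mathcal P^2}\mathbb E\big|\widehat{\mathsf{OT}}{}^\varepsilon-\mathsf{OT}^\varepsilon(\mu,\nu)\big|\le\eta.$$

The proof is in Appendix A.2. We show that the representative of the true plan nearly satisfies the midpoint equations, and that any candidate which nearly satisfies them has nearly the correct dual value. Both steps lose only powers of $d$.

The next result shows that the factor $\log d$ in the exponent is necessary. For $\varepsilon\ge0$, let $n_\varepsilon(d,\eta)$ be the least number of samples from each marginal with which some estimator of $\mathsf{OT}^\varepsilon$ has expected absolute error at most $\eta$, uniformly over $\mathcal P^2$.

**Theorem 2 (Lower bounds).**

*(a) For every $\varepsilon>0$ there are $c>0$ and $d_0$ such that*

$$n_\varepsilon(d,\eta)\ge(d/\eta)^{c\log d}\qquad\text{for all }d\ge d_0\text{ and }\exp(-d^{1/20})\le\eta\le1.$$

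*(b) For all sufficiently large $d$, we have $n_0(d,1)\ge\exp(d^{1/14})$.*

The proof, in Appendix A.3, perturbs a Gaussian by random interactions among $\ell$ coordinates. Detecting them takes $d^{\Omega(\ell)}$ samples, while they change the EOT cost by at least $\sqrt d\,e^{-O(\ell)}$. For $\varepsilon=0$, the construction incurs no exponential loss in $\ell$.

**Remark 1 (Minimax rate).** Theorems 1 and 2 show that the minimax risk is

$$d\cdot n^{-\Theta(1/\log d)}\qquad\text{for }d^{C\log d}\le n\le\exp(cd^{1/20}).$$

Throughout this range the error decays polynomially in $n$, but no estimator attains the exponent $1/2$.

We turn to the plan and the map.

**Theorem 3 (EOT plan and map estimation).** *The constants in Theorem 1 can be chosen so that, under the same conditions and for all $(\mu,\nu)\in\mathcal P^2$,*

$$\mathbb E\,\mathsf{KL}(\pi_\star\|\pi_{\hat\jmath})\le\eta\qquad\text{and}\qquad\mathbb E\int|\nabla u_{\hat\jmath}-\nabla u|^2d\mu\le\eta.$$

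This is proved together with Theorem 1.

**Remark 2 (Smoothed density estimation).** Taking $b=0$ in Proposition 1 and applying the minimum distance estimator of [Yat85] gives a further consequence. For each fixed $t>0$ and every $\mu\in\mathcal P$, the density $\mu*\gamma_t$ can be learned to total variation error $\eta$ from $(d/\eta)^{O_t(\log d)}$ samples.

## 4. A Gaussian Example

We compare Theorem 1 with the existing estimators at $\mu=\nu=\mathcal N(0,I_d)$. The optimal plan is Gaussian with coordinatewise correlation $\varrho=(\sqrt{\varepsilon^2+4}-\varepsilon)/2$ [JMPC20]. Up to a constant, $\varphi(x)=(1-\varrho)|x|^2/2$, and

$$\mathsf{OT}^\varepsilon(\mu,\nu)=d(1-\varrho)-\tfrac{\varepsilon d}2\log(1-\varrho^2)=(1-c_\varepsilon)d,\qquad c_\varepsilon\in(0,1).$$

The empirical semi-dual objective is

$$\Gamma_n(f)=\frac1n\sum_if(X_i)-\frac\varepsilon n\sum_j\log\Big(\frac1n\sum_ie^{\beta(f(X_i)-|X_i-Y_j|^2/2)}\Big).$$

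Bound the inner average by its largest term. The standard estimates $\mathbb E\max_i\langle X_i,Y_1\rangle\le\sqrt{2d\log n}$ and $\mathbb E\min_i|X_i|^2\ge d-2\sqrt{d\log n}$ then give

$$\mathbb E\,\Gamma_n(\varphi)-\mathsf{OT}^\varepsilon(\mu,\nu)\ge c_\varepsilon d-3\sqrt{d\log n}.$$

The plug-in estimator is $\sup_f\Gamma_n(f)$, so it has bias of order $d$ unless $n\ge e^{cd}$. The same holds for the maximum over any network class that approximates $\varphi$ on the sample with expected uniform error $o(d)$.

This bias comes from the inner average over the $X_i$, which the error decomposition in [WG24] treats as a population integral. The experiments there use coordinates of variance of order $1/d$, which corresponds to $\varepsilon$ of order $d$ in our units.

The example also shows that some assumption on the marginals is needed. If $\mu=\nu$ is uniform on $M$ independent Gaussian points, the diagonal coupling gives $\mathsf{OT}^\varepsilon\le\varepsilon\log M$. With $o(\sqrt M)$ samples there are no repetitions with high probability, so this random pair cannot be distinguished from the Gaussian pair. Taking $M=\lfloor e^{cd}\rfloor$ with $c$ small gives an exponential lower bound for all estimators.

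## 5. Conclusion

For fixed regularization, the sample complexity of EOT between strongly log-concave measures is $(d/\eta)^{\Theta(\log d)}$. A small dictionary of potentials thus yields an almost exponential saving over the Sinkhorn plug-in, provided that the selection uses the midpoint equations in place of the empirical semi-dual.

The main open question is computational. Our dictionary is obtained nonconstructively, and the estimator searches all of it. We do not know whether quasi-polynomial time is possible, or whether a trained network can replace this search. Other natural problems are to find the optimal dependence of the exponent on $\varepsilon$, and to treat log-concave measures without a curvature bound.

## References

[AN67] S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.*, 1967.

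[AS94] S. Aida and D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.*, 1994.

[BGL14] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[BK25] P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. Preprint, 2025.

[BT73] C. Bardos and L. Tartar. Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines. *Arch. Ration. Mech. Anal.*, 1973.

[CCSW22] Y. Chen, S. Chewi, A. Salim, and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.

[CP23] S. Chewi and A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *C. R. Math.*, 2023.

[Cut13] M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. *NeurIPS*, 2013.

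[DGS+26] R. Dyachenko, N. Gushchin, K. Sokolov, P. Mokrov, E. Burnaev, and A. Korotin. Variational entropic optimal transport. arXiv:2602.02241.

[EMZ00] M. Efendiev, A. Miranville, and S. Zelik. Exponential attractors for a nonlinear reaction-diffusion system in $\mathbb R^3$. *C. R. Acad. Sci. Paris*, 2000.

[GCB+19] A. Genevay, L. Chizat, F. Bach, M. Cuturi, and G. Peyré. Sample complexity of Sinkhorn divergences. *AISTATS*, 2019.

[GGNP20] Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory*, 2020.

[GH24] M. Groppe and S. Hundrieser. Lower complexity adaptation for empirical entropic optimal transport. *JMLR*, 2024.

[GKL24] K. Gatmiry, J. Kelner, and H. Lee. Learning mixtures of Gaussians using diffusion models. Preprint, 2024.

[GNS26] A. González-Sanz, M. Nutz, and A. J. Stromme. Finite-sample bounds for regularized optimal transport. arXiv:2606.25947.

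[GOVW09] N. Grunewald, F. Otto, C. Villani, and M. Westdickenberg. A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Ann. Inst. H. Poincaré Probab. Stat.*, 2009.

[Gro75] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.

[IS03] Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[JMPC20] H. Janati, B. Muzellec, G. Peyré, and M. Cuturi. Entropic optimal transport between unbalanced Gaussian measures has a closed form. *NeurIPS*, 2020.

[KP23] B. Klartag and E. Putterman. Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse Math.*, 2023.

[Léo14] C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.*, 2014.

[Min26] Minimax estimation in entropic optimal transport. arXiv:2612.36049.

[MNW19] G. Mena and J. Niles-Weed. Statistical bounds for entropic optimal transport: sample complexity and the central limit theorem. *NeurIPS*, 2019.

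[MS20] D. McAllester and K. Stratos. Formal limitations on the measurement of mutual information. *AISTATS*, 2020.

[Nut22] M. Nutz. *Introduction to Entropic Optimal Transport*. Lecture notes, 2022.

[PPY26] A. Patarusau, N. Puchkin, and K. Yakovlev. On approximation and estimation of Schrödinger potentials in a low-dimensional data model. arXiv:2611.36333.

[RS25] P. Rigollet and A. J. Stromme. On the sample complexity of entropic optimal transport. *Ann. Statist.*, 2025.

[WG24] T. Wang and Z. Goldfeld. Neural estimation of entropic optimal transport. arXiv:2405.06734.

[WG26] T. Wang and Z. Goldfeld. Neural entropic optimal transport and Gromov–Wasserstein alignment. arXiv:2312.07397, revised 2026.

[Yat85] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

## Appendix A. Proofs

Set $\tau=\varepsilon/9$ and write $p_t=P*\gamma_t$, so that $\mathsf d(P,P')=\mathsf{TV}(p_{3\tau},p'_{3\tau})$.

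With $(X,Y,Z)$ as in Section 3.1, let $\tilde m_P$ be the density of $(X+\sqrt\varepsilon\,W',Z)$, where $W'$ is another independent standard Gaussian. The linear map $(x,y)\mapsto(x,x+y)$ has squared norm at most $3$. Hence $\tilde m_P$ is obtained from $p_{3\tau}$ by applying this map and adding Gaussian noise whose law does not depend on $P$. Therefore

$$\mathsf{TV}(m_P,m_{P'})\le\mathsf{TV}(\tilde m_P,\tilde m_{P'})\le\mathsf d(P,P').\tag{9}$$

Call a smooth positive probability density $p$ on $\mathbb R^D$, $D\le2d$, *tame* if

$$\sup_z\|\nabla^2\log p(z)\|_{\rm op}\lesssim1\qquad\text{and}\qquad\int|z|^4p(z)\,dz\lesssim d^2.$$

Lemmas 1–4 are proved in Appendix B.

**Lemma 1 (Regularity).** *Let $P=\mu\otimes K_{b,\rho}$, where $0\le b\le\beta$ and $\mu,\rho$ are $1$-strongly log-concave probability measures with means of norm $O(\sqrt d)$.*

*(a) $P$ satisfies $\mathrm{LSI}(2+\beta^2)$, and $(\int|z|^qdP)^{1/q}\lesssim\sqrt{dq}$ for $q\ge2$.*

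*(b) For $t\in[\tau,3\tau]$, the density $p_t$ is tame and $\|\nabla^2\log p_t\|_{\rm op}\le1/\tau$. Each higher spatial derivative of $\log p_t$ is bounded on $[\tau,3\tau]\times\mathbb R^{2d}$.*

*(c) If $b=\beta$, then $P$ is a Gibbs coupling, and $m_P,\tilde m_P$ are tame. Moreover, for a smooth function $\tilde A$,*

$$\tilde m_P(x,z)=\gamma_\varepsilon(x)\gamma_\varepsilon(z)\,e^{\tilde A(x+z)+B(z)}.\tag{10}$$

*(d) For the optimal plan of a pair in $\mathcal P^2$, the normalizations of $\rho_1,\rho_2$ belong to $\mathcal P_R$. Both $|\nabla u(x)|$ and $|\nabla v(x)|$ are at most $R+\beta|x|$.*

**Lemma 2 (From total variation to gradients).** *If $p,q,r$ are tame and $\mathsf{TV}(p,q),\mathsf{TV}(p,r)\le\xi$, then*

$$\int\Big(\big|\log\tfrac pq\big|+\big|\nabla\log\tfrac pq\big|^2\Big)\,r\ \lesssim\ d^2\xi^{1/8}.$$

### A.1. Proof of Proposition 1

We compare $\mathsf d$ with the stronger metric

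$$\mathsf d_\star(P,P'):=\mathsf{TV}(p_{2\tau},p'_{2\tau}).$$

We show that $\mathsf d$ controls $\mathsf d_\star$, and that small $\mathsf d_\star$-balls have small $\mathsf d$-entropy. These two facts are then iterated along paths in $\mathcal M$.

*Backward stability.* The following inequality has no dependence on the dimension.

**Lemma 3 (Three-time inequality).** *For $P,P'\in\mathcal M$, let $I(t)=\mathsf I(p_t\|p_t')$ and $\theta=1/(1+e)$. Then*

$$I(2\tau)\le e^3\,I(\tau)^{1-\theta}I(3\tau)^\theta.$$

Lemma 2 gives $I(\tau)\lesssim d^2$ and $I(3\tau)\lesssim d^2\mathsf d(P,P')^{1/8}$. By Pinsker's inequality and the LSI for $p'_{2\tau}$, we have $\mathsf d_\star(P,P')\lesssim I(2\tau)^{1/2}$. Consequently,

$$\mathsf d_\star(P,P')\lesssim d\cdot\mathsf d(P,P')^{\theta/16}.\tag{11}$$

*Local covering.* For $P^0\in\mathcal M$, define the conditional expectation operator

$$Q:L^2(p^0_{2\tau})\to L^2(p^0_{3\tau}),\qquad Qh=\frac{(h\,p^0_{2\tau})*\gamma_\tau}{p^0_{3\tau}}.$$

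Both $Q$ and its adjoint are contractions in every $L^s$, $s\ge1$.

**Lemma 4 (Effective rank).** *The operator $Q$ is compact. For $s\in(0,1]$, it has at most $(2/s)^{C\log d}$ singular values exceeding $s$.*

By Lemma 2, we may fix $r=d^{-C}$ so that $\mathsf d_\star(P,P^0)\le r$ implies $\mathsf I(p_{2\tau}\|p^0_{2\tau})\le1$. We claim the following.

> **(L)** For every $\xi\in(0,1]$, each $\mathsf d_\star$-ball of radius $r$ in $\mathcal M$ can be partitioned into at most $\exp((2/\xi)^{C\log d})$ sets of $\mathsf d$-diameter at most $3\xi$.

Let $P$ belong to the ball centered at $P^0$, and put $h=p_{2\tau}/p^0_{2\tau}$ and $w=\log h$. Under $p_{2\tau}$, we have $\mathbb E|\nabla w|^2\le1$. The LSI for $p^0_{2\tau}$ then gives $0\le\mathbb Ew\lesssim1$.

The function $|\nabla w|$ is $(2/\tau)$-Lipschitz. Applying (F3) first to $|\nabla w|$ and then to $w$ gives

$$\|\nabla w\|_{L^q(p_{2\tau})}\lesssim\sqrt q,\qquad\|w\|_{L^q(p_{2\tau})}\lesssim q.$$

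Thus $w$ has exponential tails, and $p_{2\tau}(h>M)\le\xi$ for $M=(2/\xi)^C$. The truncation $\bar h=h\mathbf 1_{\{h\le M\}}$ satisfies

$$\|h-\bar h\|_{L^1(p^0_{2\tau})}\le\xi,\qquad\|\bar h\|_{L^2(p^0_{2\tau})}\le\sqrt M.$$

Let $S\subset L^2(p^0_{3\tau})$ be spanned by the left singular vectors of $Q$ whose singular values exceed $\xi/\sqrt M$. This space does not depend on $P$, and Lemma 4 gives $\dim S\le(2/\xi)^{C\log d}$. Projecting $Q\bar h$ onto $S$ changes it by at most $\xi$ in $L^2$. Hence $Qh=p_{3\tau}/p^0_{3\tau}$ is within $2\xi$, in $L^1(p^0_{3\tau})$, of an element of $S$ with $L^2$ norm at most $\sqrt M$.

This ball of $S$ can be partitioned into at most $(3\sqrt M/\xi)^{\dim S}$ sets of $L^2$ diameter at most $2\xi$. If two measures are assigned to the same set, their densities at time $3\tau$ differ by at most $6\xi$ in $L^1$. This proves (L).

*Paths in $\mathcal M$.* Every $P=\mu\otimes K_{b,\rho}\in\mathcal M$ can be joined to one fixed measure by a chain in $\mathcal M$ with at most $T=d^C$ steps, each of $\mathsf d_\star$-length at most $r/2$.

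First decrease $b$ to zero. The log-Laplace transform of $\rho$ has Hessian at most $I$, so

$$\mathsf{KL}(\mu\otimes K_{b,\rho}\|\mu\otimes K_{b',\rho})\le\tfrac12(b-b')^2\int|x|^2d\mu\lesssim d\,(b-b')^2.$$

Next, dilate $\mu\otimes\rho$ by a factor $s$ decreasing from $1$ to $s_0=d^{-C}$. All dilates belong to $\mathcal M$, and those at $s$ and $s'$ are within $C\sqrt d\,|s-s'|$ in $\mathsf d_\star$. For a suitable $s_0$, the last dilate is within $r/2$ of $\mathcal N(0,s_0^2I_{2d})\in\mathcal M$. Discretizing the two paths gives the chain.

*Iteration.* By (11), choose $\xi_0=d^{-C}$ so that $\mathsf d\le3\xi_0$ implies $\mathsf d_\star\le r/2$. By (L), every $\mathsf d_\star$-ball of radius $r$ is then covered by $e^H$ balls of radius $r/2$ with centers in $\mathcal M$, where $H=d^{C\log d}$.

Let $\mathcal M_i$ be the set of measures reachable from the fixed measure in at most $i$ steps. Suppose that $e^{iH}$ balls of radius $r/2$ cover $\mathcal M_i$. The concentric balls of radius $r$ cover $\mathcal M_{i+1}$, so $e^{(i+1)H}$ balls of radius $r/2$ do as well. By induction, $e^{TH}$ such balls cover $\mathcal M_T=\mathcal M$. Applying (L) to each of them with $\xi=\delta/3$ gives

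$$\log N\le TH+(6/\delta)^{C\log d}\le(d/\delta)^{C'\log d}.\qquad\blacksquare$$

### A.2. Proof of Theorems 1 and 3

Fix $(\mu,\nu)\in\mathcal P^2$. For $j\in\mathcal J$, define the population residual

$$r_j=\max\{\mathsf{TV}(\mu F_j,m_j),\ \mathsf{TV}(\nu G_j,m_j)\}.$$

Write $\rho_{1,j},\rho_{2,j},A_j,B_j$ for the objects associated with $P_j$. The measure $\mu F_j$ is the midpoint law of $\mu\otimes K_{\beta,\rho_{2,j}}$, and $\nu G_j$ is that of $\nu\otimes K_{\beta,\rho_{1,j}}$. By Lemma 1(d), both couplings belong to $\mathcal M$. In particular, $\mu F_j$, $\nu G_j$, and $m_j$ are tame.

Every kernel $F(\cdot|x)$ in (6) is a translate of $K_{\beta,\rho_2}(\cdot|x)*\gamma_\varepsilon$, so it satisfies $\mathrm{LSI}(1+\varepsilon)$. For two such kernels $F,F'$ with functions $B,B'$, it follows that

$$\int\mathsf{KL}\big(F(\cdot|x)\|F'(\cdot|x)\big)d\mu(x)\le\frac{1+\varepsilon}2\int|\nabla B-\nabla B'|^2\,d(\mu F).\tag{12}$$

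*Some candidate has a small residual.* Let $P_j$ represent the cell containing $\pi_\star$, and put $w=\log(\tilde m_{\pi_\star}/\tilde m_{P_j})$. By (9) and Lemma 2,

$$\int|\nabla w|^2\tilde m_{\pi_\star}\lesssim d^2\delta^{1/8}.$$

Let $B,F$ correspond to $\pi_\star$. Formula (10) gives $\nabla B(z)-\nabla B_j(z)=\nabla_zw-\nabla_xw$. Since $\mu F=m_{\pi_\star}$, inequality (12) and Pinsker's inequality yield $\mathsf{TV}(m_{\pi_\star},\mu F_j)\lesssim d\delta^{1/16}$. Also $\mathsf{TV}(m_{\pi_\star},m_j)\le\delta$ by (9). The argument for $\nu G_j$ is symmetric, so

$$\min_{j\in\mathcal J}r_j\lesssim d\,\delta^{1/16}.\tag{13}$$

*A small residual implies accuracy.* Define $\pi_j$ as in (8). We prove that, for every $j\in\mathcal J$,

$$\Big|\mathsf{OT}^\varepsilon(\mu,\nu)-\int\varphi_j\,d\mu-\int\psi_j\,d\nu\Big|+\mathsf{KL}(\pi_\star\|\pi_j)+\int|\nabla u_j-\nabla u|^2d\mu\ \lesssim\ d^2r_j^{1/32}.\tag{14}$$

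Let $\bar\rho=e^{-\beta v_j}\nu$. This measure is finite and $1$-strongly log-concave, and $\pi_j=\mu\otimes K_{\beta,\bar\rho}$. By (F2), the mean of its normalization differs from that of $\nu$ by at most $\beta\|\nabla v_j\|_{L^2(\nu)}\lesssim\sqrt d$. Thus Lemma 1 applies to $\pi_j$.

Define $\bar u,\bar B,\bar F$ by (3), (5), and (6), with $\bar\rho$ in place of $\rho_2$. The Gibbs coupling with factors $(\rho_{1,j},\bar\rho)$ has second marginal $\nu$ and midpoint law $\nu G_j=\gamma_\varepsilon e^{A_j+\bar B}$. Therefore

$$g:=\bar B-B_j=\log\frac{\nu G_j}{m_j}.$$

Lemma 2, applied to $\nu G_j$, $m_j$, and $\mu F_j$, gives

$$\int(|g|+|\nabla g|^2)\,d(\mu F_j)\lesssim d^2r_j^{1/8}.$$

By (12),

$$\kappa:=\int\mathsf{KL}\big(F_j(\cdot|x)\|\bar F(\cdot|x)\big)d\mu(x)\lesssim d^2r_j^{1/8}.$$

Formula (6) also gives $\kappa=\beta\int(\bar u-u_j)\,d\mu-\int g\,d(\mu F_j)$. Hence

$$\Big|\int(\bar u-u_j)\,d\mu\Big|\lesssim d^2r_j^{1/8}.\tag{15}$$

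Let $\bar\nu$ be the second marginal of $\pi_j$. By (5), the conditional law of $Y$ given $Z$ in a Gibbs coupling depends only on its second factor. The kernel associated with $\bar\rho$ therefore sends $\mu\bar F$ to $\bar\nu$, and sends $\nu G_j$ to $\nu$. By data processing and Pinsker's inequality,

$$\mathsf{TV}(\bar\nu,\nu)\le\mathsf{TV}(\mu\bar F,\nu G_j)\le\sqrt\kappa+2r_j\lesssim d\,r_j^{1/16}.$$

Now

$$\log\frac{d\pi_\star}{d\pi_j}(x,y)=\beta(\bar u-u)(x)+\beta(v_j-v)(y).\tag{16}$$

Both plans have first marginal $\mu$, so

$$\mathsf{KL}(\pi_\star\|\pi_j)+\mathsf{KL}(\pi_j\|\pi_\star)=\beta\int(v_j-v)\,d(\nu-\bar\nu).$$

After subtracting its value at zero, the integrand is bounded in absolute value by $2R|y|+\beta|y|^2$. Its $L^2(\nu+\bar\nu)$ norm is thus $O(d)$, by Lemma 1(a). The Cauchy–Schwarz inequality gives

$$\mathsf{KL}(\pi_\star\|\pi_j)\lesssim d\,\mathsf{TV}(\bar\nu,\nu)^{1/2}\lesssim d^{3/2}r_j^{1/32}.\tag{17}$$

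Integrating (16) against $\pi_\star$ shows that

$$\mathsf{OT}^\varepsilon(\mu,\nu)-\int\varphi_j\,d\mu-\int\psi_j\,d\nu=\varepsilon\,\mathsf{KL}(\pi_\star\|\pi_j)-\int(\bar u-u_j)\,d\mu.$$

So (15) and (17) bound the first two terms of (14).

For the third term, $\nabla u(x)$ and $\nabla\bar u(x)$ are the conditional means of $Y$ under $\pi_\star$ and $\pi_j$. Likewise, $x+\nabla u_j(x)$ and $x+\nabla\bar u(x)$ are the means of $F_j(\cdot|x)$ and $\bar F(\cdot|x)$. By (F2),

$$\int|\nabla u-\nabla\bar u|^2d\mu\le2\,\mathsf{KL}(\pi_\star\|\pi_j),\qquad\int|\nabla u_j-\nabla\bar u|^2d\mu\le2(1+\varepsilon)\kappa.$$

This proves (14).

*Estimation error.* For $P,P'\in\mathcal M$, replace each measure by its representative. The total variation between the midpoint laws of the representatives is attained on a set in $\mathcal E$. By (9),

$$\mathsf{TV}(m_P,m_{P'})\le\max_{E\in\mathcal E}|m_P(E)-m_{P'}(E)|+4\delta.\tag{18}$$

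Let $\Delta$ be the largest deviation from its mean of any empirical average appearing in the residuals $\hat r_j$. There are at most $2N^3$ averages, each with summands in $[0,1]$. Hoeffding's inequality gives $\mathbb E\Delta\lesssim\sqrt{\log(2N)/n}$.

We have $\hat r_j\le r_j+\Delta$, while (18) gives $r_j\le\hat r_j+\Delta+4\delta$. By (13),

$$\mathbb E\,r_{\hat\jmath}\lesssim d\,\delta^{1/16}+\sqrt{\log(2N)/n}.$$

Conditionally on $\hat\jmath$, the average (7) has variance $O(d/n)$, by (F2) and Lemma 1(d). By (14) and Jensen's inequality, each of the three expected errors in Theorems 1 and 3 is therefore at most

$$Cd^2\Big(d\,\delta^{1/16}+\sqrt{\log(2N)/n}\Big)^{1/32}+C\sqrt{d/n}.$$

Choose $\delta=(\eta/d)^{C_1}$ with $C_1$ large. By Proposition 1, this expression is at most $\eta$ once $n\ge(d/\eta)^{C_2\log d}$ with $C_2$ large. $\blacksquare$

### A.3. Proof of Theorem 2

*Construction.* Fix integers $2\le\ell\le k\le d$ and a number $L\ge1$. Let $g(t)=\tanh(Lt)$ and $M=\binom k\ell$. For signs $\omega=(\omega_S)$ indexed by the $\ell$-subsets of $\{1,\dots,k\}$, put

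$$H_\omega(x)=M^{-1/2}\sum_S\omega_S\prod_{i\in S}g(x_i),\qquad x\in\mathbb R^k.$$

This is a multilinear polynomial in the variables $g(x_i)$. Call $\omega$ *good* if that polynomial is bounded in absolute value by $3\sqrt k$ on $\{-1,1\}^k$. By Hoeffding's inequality, uniform signs are good with probability at least $1-2^{k+1}e^{-9k/2}\ge0.95$.

For good signs, multilinearity extends the bound to $[-1,1]^k$, both for the polynomial and for its partial derivatives. Hence

$$|H_\omega|\le3\sqrt k,\qquad|\nabla H_\omega|\le3kL,\qquad\|\nabla^2H_\omega\|_{\rm op}\le3k^{3/2}L^2.$$

Let $\gamma=\gamma_{1/2}$ on $\mathbb R^k$ and $a=(6k^{3/2}L^2)^{-1}$. Then $|aH_\omega|\le1/2$ and $\nabla^2\log(1\pm aH_\omega)\preceq I$. Since $g$ is odd and $\ell\ge2$, the measures $(1\pm aH_\omega)\gamma$ are $1$-strongly log-concave probability measures with the same one-dimensional marginals as $\gamma$.

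Set $T=\lfloor d/k\rfloor$ and define

$$\mu_\omega=\big((1+aH_\omega)\gamma\big)^{\otimes T},\qquad\nu_\omega=\big((1-aH_\omega)\gamma\big)^{\otimes T},$$

with any remaining coordinates independent $\mathcal N(0,1/2)$. These measures belong to $\mathcal P$. We compare them with $\mu_0=\nu_0=\mathcal N(0,I_d/2)$.

*Indistinguishability.* Let $s=\int g(x_1)^2d\gamma\le1$. Orthogonality gives $\int H_\omega H_{\omega'}d\gamma=s^\ell\langle\omega,\omega'\rangle/M$. Draw $\omega$ uniformly from the good signs, and then draw $n$ samples from each of $\mu_\omega,\nu_\omega$. The $\chi^2$ divergence of this mixture from the Gaussian sample law satisfies

$$1+\chi^2=\mathbb E_{\omega,\omega'\text{ good}}\Big(1+\frac{a^2s^\ell\langle\omega,\omega'\rangle}M\Big)^{2nT}\le0.95^{-2}\exp\Big(\frac{2n^2T^2}M\Big).$$

Here we used $1+x\le e^x$, removed the conditioning, and applied Hoeffding's lemma.

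If $n\le\sqrt M/(10d)$, the two sample laws are within $1/2$ in total variation. Suppose that every good $\omega$ raises the cost by at least $\Delta_0$. Any estimator, thresholded at the Gaussian value plus $\Delta_0/2$, gives a test whose two error probabilities sum to at least $1/2$. Its worst-case risk is therefore at least $\Delta_0/8$.

*Part (a).* Take $L=1$ and $k=\lfloor d^{1/8}\rfloor$. The optimal plan $\pi_0$ of $(\mu_0,\nu_0)$ is a product of identical centered bivariate Gaussians with positive correlation. The number

$$\lambda:=\mathbb E_{\pi_0}[g(X_1)g(Y_1)],$$

where the subscripts denote coordinates, lies in $(0,1)$ by the Hermite expansion and depends only on $\varepsilon$. Within each block, $\mathbb E_{\pi_0}[H_\omega(X)H_\omega(Y)]=\lambda^\ell$.

The Gaussian potentials are sums of functions of one coordinate, so the perturbation does not change their integrals. Inserting them into (4) gives

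$$\mathsf{OT}^\varepsilon(\mu_\omega,\nu_\omega)-\mathsf{OT}^\varepsilon(\mu_0,\nu_0)\ge-\varepsilon T\log(1-a^2\lambda^\ell)\ge\frac{\varepsilon\sqrt d}{72}\lambda^\ell.$$

Let $\ell$ be the largest integer for which the right-hand side exceeds $8\eta$. For large $d$ and the stated range of $\eta$, we have $\ell\asymp\log(d/\eta)$ and $2\le\ell\le\sqrt k$. Thus $M\ge(k/\ell)^\ell\ge k^{\ell/2}$, and

$$n_\varepsilon(d,\eta)\ge\frac{k^{\ell/4}}{10d}\ge(d/\eta)^{c\log d}.$$

*Part (b).* Take $k=\lfloor d^{1/13}\rfloor$, $L=2k$, and $\ell=\lfloor k/2\rfloor$. Then $s\ge1-2/L$, so $\int H_\omega^2d\gamma=s^\ell\ge1/2$. Testing with the $6k^2$-Lipschitz function $H_\omega$ shows that the $1$-Wasserstein distance within each block is at least $a/(6k^2)$. Summing squared costs over the blocks gives

$$\mathsf{OT}^0(\mu_\omega,\nu_\omega)\ge\frac T2\Big(\frac a{6k^2}\Big)^2\ge c\,d\,k^{-12}\ge c\,d^{1/13},$$

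with an absolute constant $c$. This exceeds $8$ for large $d$, whereas $\mathsf{OT}^0(\mu_0,\nu_0)=0$. Since $M\ge2^k/(k+1)$, the claim follows. $\blacksquare$

## Appendix B. Proofs of Technical Lemmas

### B.1. Proof of Lemma 1

(a) We use the two-scale argument of [GOVW09]. Write $K=K_{b,\rho}$, and note that each $K(\cdot|x)$ is $1$-strongly log-concave. For a bounded positive Lipschitz function $h(x,y)$, let $H(x)=(Kh^2)^{1/2}$. Differentiation gives

$$2H\nabla H=2K(h\nabla_xh)+b\,\mathrm{Cov}_K(h^2,Y).$$

Apply (F2) to the probability measure $h^2K/H^2$. It bounds the norm of the covariance by $2H(K|\nabla_yh|^2)^{1/2}$. Hence $|\nabla H|^2\le(1+b^2)K|\nabla h|^2$, and

$$\mathrm{Ent}_P(h^2)=\int\mathrm{Ent}_K(h^2)\,d\mu+\mathrm{Ent}_\mu(H^2)\le2(2+b^2)\int|\nabla h|^2dP.$$

The inequality extends to general $h$ by approximation. The mean of $K(\cdot|x)$ has Jacobian $b\,\mathrm{Cov}_K(Y)\preceq bI$, so $|\mathrm{mean}(P)|\lesssim\sqrt d$. The moment bounds now follow from (F2) and (F3).

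(b) Let $\Lambda$ be the log-Laplace transform of $\rho$. Then

$$P=e^{b\langle x,y\rangle}\cdot e^{-\Lambda(bx)}\mu(dx)\cdot\rho(dy),$$

so $e^{-\beta(|x|^2+|y|^2)/2}P$ is log-concave. For $t\le\varepsilon/2$, the posterior law of $(X,Y)$ given an observation with noise $\gamma_t$ is therefore $(2t)^{-1}$-strongly log-concave. Its covariance $\Sigma$ satisfies $0\preceq\Sigma\preceq2tI$.

Since $\nabla^2\log p_t=-I/t+\Sigma/t^2$, the Hessian bound follows. Higher derivatives are posterior cumulants multiplied by powers of $1/t$, and they are bounded by (F3). Part (a) supplies the fourth moment.

(c) The preceding display exhibits the Gibbs factors. Multiplying (5) by the Gaussian density of the additional observation and integrating gives (10), with

$$\tilde A(\zeta)=\log\int e^{\beta\langle\zeta,x\rangle-\beta|x|^2}d\rho_1(x).$$

The Hessians of $A,B,\tilde A$ equal $\beta^2$ times covariance matrices of $1$-strongly log-concave measures. Together with (a), this proves tameness.

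(d) The map $\nabla u$ is the mean of $K_{\beta,\rho_2}$, so it is $\beta$-Lipschitz. Its integral against $\mu$ is the mean of $\nu$. Hence

$$|\nabla u(0)|\le\sqrt d+\beta\sqrt{2d}\le R.$$

The vector $\nabla u(0)$ is the mean of the normalization of $\rho_2$. The argument for $v$ and $\rho_1$ is symmetric. $\blacksquare$

### B.2. Proof of Lemma 2

We may assume $0<\xi\le1$. A tame density satisfies $\int(\nabla\log p)\,p=0$, so

$$|\nabla\log p(z)|\lesssim\sqrt d+|z|,\qquad|\log p(z)-\log p(0)|\lesssim d+|z|^2.$$

The unit ball has mass at most one, and a centered ball of radius $C\sqrt d$ has mass at least one half. Comparing these masses with the volumes of the balls gives $|\log p(0)|\lesssim d^2$. Thus $w=\log(p/q)$ satisfies

$$\|w\|_{L^2(r)}\lesssim d^2,\qquad\|\nabla w\|_{L^4(r)}\lesssim\sqrt d.$$

We have $\int|1-e^{-w}|\,p\le2\xi$, and $|1-e^{-w}|\ge\sqrt\xi/2$ whenever $|w|>\sqrt\xi$. Therefore

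$$r(|w|>\sqrt\xi)\le4\sqrt\xi+\xi\le5\sqrt\xi.$$

The Cauchy–Schwarz inequality gives $\int|w|\,r\lesssim d^2\xi^{1/4}$.

Set $h=\xi^{1/4}$, and let $e_i$ be a coordinate vector. By Taylor's formula, $\mathsf{KL}(r\|r(\cdot-he_i))\lesssim h^2$. Translating $r$ by $he_i$ thus changes it by $O(h)$ in total variation. Outside a set of $r$-measure $O(h)$, both $|w(z)|$ and $|w(z+he_i)|$ are at most $h^2$. At such points the Hessian bound gives $|\partial_iw(z)|\lesssim h$. Applying Cauchy–Schwarz on the exceptional set yields

$$\int(\partial_iw)^2r\lesssim h^2+d\sqrt h.$$

Summing over $i$ completes the proof. $\blacksquare$

### B.3. Proof of Lemma 3

If $I(t)=0$ for some $t$, then $P=P'$ by injectivity of Gaussian convolution, and there is nothing to prove. Otherwise, put

$$f=\log p_t,\qquad g=\log p_t',\qquad V=\nabla f-\nabla g,\qquad U=(\nabla^2g)V.$$

Expectations, norms $\|\cdot\|$, and inner products $(\cdot,\cdot)$ are taken under $p_t$. By Lemma 1, all functions below have polynomial growth, and $p_t$ has all moments. This justifies the differentiations and integrations by parts.

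Define the operators

$$\mathcal A=-\Delta-\nabla f\cdot\nabla,\qquad\mathcal H=\partial_t-\tfrac12\Delta-\nabla f\cdot\nabla,$$

acting componentwise on vector fields. Since $\partial_tp_t=\frac12\Delta p_t$ and $\mathbb E\mathcal Ah=0$, scalar functions $h$ satisfy

$$\frac d{dt}\mathbb Eh=\mathbb E\mathcal Hh,\qquad\mathcal H(h^2)=2h\mathcal Hh-|\nabla h|^2,\qquad\mathcal H\nabla h=\nabla\mathcal Hh+(\nabla^2f)\nabla h.\tag{19}$$

We also use $(\nabla h,\nabla h')=(\mathcal Ah,h')$ and Bochner's identity

$$\|\mathcal Ah\|^2=\mathbb E\|\nabla^2h\|_{\rm HS}^2-\big(\nabla h,(\nabla^2f)\nabla h\big).\tag{20}$$

Both $f$ and $g$ solve $\partial_th=\frac12\Delta h+\frac12|\nabla h|^2$. Taking gradients and subtracting gives $\mathcal HV=U$.

Let $J=\sum_i\|\nabla V_i\|^2=(\mathcal AV,V)$, and recall that $I=\|V\|^2$. By (19),

$$I'=-J+2(V,U).$$

By (19) and (20),

$$\begin{aligned}J'&=\sum_i\Big[2(\nabla V_i,\nabla U_i)+2\big(\nabla V_i,(\nabla^2f)\nabla V_i\big)-\mathbb E\|\nabla^2V_i\|^2_{\rm HS}\Big]\\&=-\|\mathcal AV\|^2+2(\mathcal AV,U)+\sum_i\big(\nabla V_i,(\nabla^2f)\nabla V_i\big)\\&\le-\|\mathcal AV\|^2+2(\mathcal AV,U)+J/\tau.\end{aligned}$$

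Consider the quotient $\mathsf N=J/I$. We have $\|\mathcal AV-\mathsf NV\|^2=\|\mathcal AV\|^2-\mathsf NJ$ and $\|U\|^2\le I/\tau^2$. It follows that

$$\mathsf N'\le\frac{-\|\mathcal AV-\mathsf NV\|^2+2(\mathcal AV-\mathsf NV,U)}I+\frac{\mathsf N}\tau\le\frac1{\tau^2}+\frac{\mathsf N}\tau.$$

Gronwall's inequality gives

$$\mathsf N(t+\tau)+1/\tau\le e\,(\mathsf N(t)+1/\tau),\qquad t\in[\tau,2\tau].$$

The formula for $I'$ also gives $|(\log I)'+\mathsf N|\le2/\tau$. Therefore

$$\log\frac{I(2\tau)}{I(3\tau)}\le1+\int_{2\tau}^{3\tau}\Big(\mathsf N+\frac1\tau\Big)dt\le1+e\int_\tau^{2\tau}\Big(\mathsf N+\frac1\tau\Big)dt\le1+e\Big(3+\log\frac{I(\tau)}{I(2\tau)}\Big).$$

Rearranging proves the lemma. $\blacksquare$

### B.4. Proof of Lemma 4

Drop the superscript $0$. For $t\in[2\tau,3\tau]$, every $p_t$ satisfies $\mathrm{LSI}(\sigma^2)$ with $\sigma^2=2+\beta^2+3\tau$.

Let $h$ be smooth and bounded away from zero and infinity, with bounded derivatives. Put $h_t=((hp_{2\tau})*\gamma_{t-2\tau})/p_t$, so that $\mathcal Hh_t=0$. For an increasing exponent $s=s(t)>1$, the first identity in (19) gives

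$$\frac d{dt}\log\|h_t\|_{L^s(p_t)}=\frac1{\mathbb Eh_t^s}\Big[\frac{s'}{s^2}\mathrm{Ent}(h_t^s)-\frac{s-1}2\,\mathbb E\big(h_t^{s-2}|\nabla h_t|^2\big)\Big].$$

By the LSI, this is nonpositive when $s'=(s-1)/\sigma^2$. Set $\kappa=e^{\tau/\sigma^2}>1$. By approximation, we obtain

$$\|Qh\|_{L^{1+\kappa\lambda}(p_{3\tau})}\le\|h\|_{L^{1+\lambda}(p_{2\tau})}\qquad\text{for all }h\text{ and }\lambda>0.$$

Since $Q^*$ is a contraction in every $L^s$, the operator $(QQ^*)^j$ is a contraction from $L^{1+\lambda}(p_{3\tau})$ to $L^2(p_{3\tau})$ whenever $\kappa^j\lambda\ge1$.

Let $k_x(y)=\gamma_\tau(y-x)/p_{3\tau}(y)$. The operator $Q^*(QQ^*)^j$ has kernel $((QQ^*)^jk_x)(y)$ with respect to $p_{3\tau}$. Take $X\sim p_{2\tau}$ and $Y\mid X\sim\mathcal N(X,\tau I)$. Since $\mathbb E[k_X(Y)^\lambda\mid X]\ge1$, we have

$$\|Q^*(QQ^*)^j\|_{\rm HS}^2\le\mathbb E\|k_X\|^2_{L^{1+\lambda}(p_{3\tau})}=\mathbb E\Big[\mathbb E\big[k_X(Y)^\lambda\mid X\big]^{2/(1+\lambda)}\Big]\le\mathbb E\,k_X(Y)^{2\lambda}.$$

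Jensen's inequality gives

$$k_x(y)\le\frac1{\mathbb E\,e^{-|y-X|^2/(2\tau)}}\le\exp\Big(\frac{|y|^2+\mathbb E|X|^2}\tau\Big).$$

By Lemma 1(a), $\mathbb E|X|^2\lesssim d$ and $\mathbb E\exp(|Y|^2/(Cd))\le2$. Hence $\mathbb E\,k_X(Y)^{2\lambda}\le4$ for $\lambda=c/d$, and we may take $j=O(\log d)$.

It follows that $Q$ is compact and that its singular values satisfy $\sum_i\sigma_i(Q)^{4j+2}\le4$. The number exceeding $s$ is therefore at most $4s^{-(4j+2)}\le(2/s)^{C\log d}$. $\blacksquare$
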